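\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\HL}{\mathrm{HL}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\bm x}
\newcommand{\bb}{\bm\beta}
\newcommand{\hb}{\hat{\bm\beta}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Hosmer--Lemeshow test without groups for several continuous covariates: minimax detection of miscalibration without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The verdict of the Hosmer--Lemeshow test depends on the number of risk groups, and a model can pass it while badly calibrated. For a prespecified continuous predictor, no test excludes this unless the calibration curve is assumed regular. We show that a fitted logistic model is different. We average the within-group residual products of the Farrington-corrected statistic over the uncertainty in the coefficients and let the groups shrink. The limit has a closed form and no tuning parameter, and it is computed on the data used for the fit. We assume a fixed number of bounded, non-collinear covariates, of which $d$ have a bounded joint density and limiting coefficients not all zero, the others being discrete. The true risk may be any measurable function. For $d\ge2$ the statistic is asymptotically standard normal under the model. Uniformly over true risks, the test is unlikely to accept while the unbinned expected calibration error of the fitted model exceeds a large multiple of $n^{-3/8}$ if $d\ge3$, or of $n^{-3/8}(\log n)^{1/4}$ if $d=2$. Both rates are minimax among all tests, and for $d=1$ no test has a rate that tends to zero. With any prescribed number of groups, the standardized Hosmer--Lemeshow and Farrington-corrected statistics can stay bounded at calibration errors larger by a power of $n$.
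\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who checks a logistic model with the test of \citet{HL} wants to know whether the fitted risks can be trusted. The answer depends on the number $G$ of risk groups. In the SUPPORT cohort, \citet{EKE} obtained $p=4\times10^{-6}$ with ten groups, $p=0.02$ with 355, and $p=0.78$ with the 631 groups of the rule of \citet{Paul}. Wide groups average away misfit within a group, and narrow groups add noise.

The usual way to balance these effects is to assume a smooth calibration curve. For a prespecified predictor whose curve has H\"older smoothness $s$, the smallest detectable calibration error is of order $n^{-2s/(4s+1)}$. Without such an assumption, every test misses some errors of constant size \citep{Lee}. Related impossibility results are due to \citet{Gupta}, \citet[Theorem~12.5]{ABB} and \citet{Rossellini}. It would seem that neither the choice of $G$ nor the meaning of a passed test can be settled without knowing how regular the misfit is.

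We show that both can be settled when the coefficients are estimated and at least two covariates are continuous. Our starting point is two observations of \citet{EKE}. The correction of \citet{Farrington} reduces the Hosmer--Lemeshow statistic to a sum of residual products over pairs of records in the same group. And small groups are unstable, since a slight change in the fit re-forms them. We therefore average the pair sum over all fits that the data leave plausible. As the groups shrink, the average becomes
\begin{equation}\label{eq:S}
S=\sum_{i\ne j}k_{ij}\,(y_i-\hat\pi_i)(y_j-\hat\pi_j),\qquad
k_{ij}=\frac1{s_{ij}}\,\phi\Bigl(\frac{\hat\eta_i-\hat\eta_j}{s_{ij}}\Bigr).
\end{equation}
Here $\hat\pi_i$ and $\hat\eta_i$ are the fitted risk and its logit, $s_{ij}$ is the usual standard error of $\hat\eta_i-\hat\eta_j$, and $\phi$ is the standard normal density. Two records are compared when the fit cannot tell their risks apart.

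The results hold for a fixed number of bounded, non-collinear covariates. Of these, $d$ have a bounded joint density and limiting coefficients not all zero, and the rest take finitely many values. Neither the true risk nor the covariate density need be continuous. Put
\begin{equation}\label{eq:rate}
\rho_n=\begin{cases}1,&d=1,\\ n^{-3/8}(\log n)^{1/4},&d=2,\\ n^{-3/8},&d\ge3.\end{cases}
\end{equation}
We prove four results.
\begin{enumerate}
\item \emph{Null limit.} For $d\ge2$, the standardized version $Z$ of $S$ is asymptotically standard normal under the model, with no sample splitting (Theorem~\ref{thm:null}).
\item \emph{Power.} For $d\ge2$, the expected calibration error of the fitted model is $O_p\{\rho_n(1+Z_+)^{1/2}\}$, uniformly over true risks (Theorem~\ref{thm:power}). A passed test thus bounds the unbinned error by a multiple of $\rho_n$.
\item \emph{Optimality.} For every $d$, no test improves on the order $\rho_n$. In particular the logarithm at $d=2$ is necessary, and one continuous covariate is not enough (Theorem~\ref{thm:lower}).
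\item \emph{Risk groups.} For $d\ge2$ and any prescribed $G$, the standardized Hosmer--Lemeshow and Farrington-corrected statistics can stay bounded at errors of order $n^{-3(d-1)/(8d-4)}$, which exceeds $\rho_n$ by a power of $n$ (Theorem~\ref{thm:groups}).
\end{enumerate}

The reason is geometric. The misfits behind the impossibility results oscillate rapidly along one known direction. An estimated direction is uncertain by about $n^{-1/2}$, and a bounded misfit cannot oscillate much faster than $\sqrt n$, with appreciable amplitude, along most of these directions at once.

Kernel-weighted sums of residual products go back to \citet{leCessie} and \citet{Zheng}. The closest construction we know is that of \citet{LP}, who average such a sum over projection directions, with a bandwidth chosen by the user. In the calibration literature the impossibility is avoided by assuming smoothness \citep{Lee,Sun}, by changing the measure of miscalibration \citep{Rossellini,CB}, or by adding noise to the predictions \citep{Ciosek}. We keep the predictor and the measure unchanged, and use noise that the fit already contains. The identity that makes this possible is a local version of the energy argument of \citet{Kaufman} for the projection theorem of \citet{Marstrand}. The lower bounds use random-sign mixtures in the manner of \citet{IS}.

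Section~\ref{sec:test} derives the statistic, Section~\ref{sec:theory} gives its theory, Section~\ref{sec:limits} the limits for other tests and Section~\ref{sec:discussion} guidance and limitations. All proofs are in the Appendix.

\section{The averaged pair statistic}\label{sec:test}

\subsection{Model, groups and calibration error}

The records $(\bx_i,y_i)$, $i=1,\dots,n$, are independent copies of $(\bx,y)$, where $y$ is binary and $\bx\in\mathbb R^p$ includes an intercept. The true risk is $\mu(\bx)=\Pr(y=1\mid\bx)$, and the null hypothesis is $\mu(\bx)=\expit(\bx^\top\bb)$ for some $\bb$. With $\hb$ the maximum likelihood estimate, write
\[
\hat\eta_i=\bx_i^\top\hb,\quad \hat\pi_i=\expit(\hat\eta_i),\quad \hat\varepsilon_i=y_i-\hat\pi_i,\quad \hat v_i=\hat\pi_i(1-\hat\pi_i),\quad \bm M=\sum_i\hat v_i\bx_i\bx_i^\top .
\]
The expected calibration error of a coefficient vector is
\[
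\ECE(\bb)=\E\bigl|\Pr(y=1\mid\bx^\top\bb)-\expit(\bx^\top\bb)\bigr| .
\]
Our target is $\ECE(\hb)$, the error of the model actually fitted when it is applied to new records. It involves no grouping.

For the grouped tests, the records are ranked by $\hat\pi_i$ and divided into $G$ groups of prescribed sizes $n_g$ that differ by at most one. Let $\bar\pi_g$ be the mean fitted risk of group $g$, $o_g$ its number of events, $e_g=n_g\bar\pi_g$ and $V_g=n_g\bar\pi_g(1-\bar\pi_g)$. Then
\[
\HL=\sum_g\frac{(o_g-e_g)^2}{V_g},\qquad \EF=\HL-\sum_g\frac{(1-2\bar\pi_g)(o_g-e_g)}{V_g}.
\]
\citet[Lemma~2]{EKE} show that $\EF-G=\sum_gV_g^{-1}\sum_{i\ne j\in g}(y_i-\bar\pi_g)(y_j-\bar\pi_g)$.

\subsection{Averaging over the fit}

We keep this pair sum, drop the weights $V_g^{-1}$ and use each record's own residual. Hold the fitted values and $\bm M$ fixed, draw $\bm b\sim N(\hb,\bm M^{-1})$, and group the records by $\bx_i^\top\bm b$ into bins of width $\nu$ with a uniformly random offset. Let $S_\nu$ be the average of $\sum_g\sum_{i\neq j\in g}\hat\varepsilon_i\hat\varepsilon_j$ over these groupings. Define $S$ by \eqref{eq:S} with $s_{ij}^2=(\bx_i-\bx_j)^\top\bm M^{-1}(\bx_i-\bx_j)$.

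\begin{proposition}\label{prop:avg}
If the $\bx_i$ are distinct, then $S_\nu/\nu\to S$ as $\nu\to0$. Suppose further that the records of bin $g$ are given the risks $\hat\pi_i+\tau\hat v_i\sigma_g$, with independent random signs $\sigma_g$. The likelihood ratio against the risks $\hat\pi_i$, averaged over signs and groupings, is $1+\tau^2S_\nu/2+O(\tau^4)$.
\end{proposition}

Thus $S$ is the score statistic for a miscalibration shared by records of equal risk, when the coefficients that define equal risk are known only to their sampling precision. The test rejects at level $\alpha$ when
\[
Z=S/\hat V^{1/2}>\Phi^{-1}(1-\alpha),\qquad \hat V=2\sum_{i\ne j}k_{ij}^2\hat v_i\hat v_j .
\]
Its cost is of order $n^2$. If the estimate does not exist we set $\hb=\bm0$ and $Z=0$.

\section{Theory of the test}\label{sec:theory}

\subsection{Setting}

Write $\bx=(1,\bm z^\top,\bm w^\top)^\top$ with $\bm w\in\mathbb R^d$, where $\bm z$ may be absent, and let $\bb_w$ be the coefficients of $\bm w$. For fixed $p$, $d$ and $K$, let $\cP$ be the set of laws of $(\bx,y)$ with the following properties.
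\begin{itemize}
\item[(A1)] $\|\bx\|\le K$, the eigenvalues of $\E(\bx\bx^\top)$ are at least $1/K$, and $\bm z$ takes at most $K$ values.
\item[(A2)] Given $\bm z$, the vector $\bm w$ has a Lebesgue density bounded by $K$.
\item[(A3)] The equation $\E[\bx\{y-\expit(\bx^\top\bb)\}]=\bm0$ has a solution $\bb^*$ with $\|\bb^*\|\le K$ and $\|\bb_w^*\|\ge1/K$.
\end{itemize}
The true risk enters only through (A3), which restricts the limit $\bb^*$ of the fit. Let $\cP_0\subset\cP$ consist of the laws that satisfy the null hypothesis. The symbols $O_p$ and $o_p$ are uniform over $\cP$.

\subsection{The null limit}

\begin{theorem}\label{thm:null}
If $d\ge2$, then $\sup_{P\in\cP_0}\sup_u|P(Z\le u)-\Phi(u)|\to0$.
\end{theorem}

The bandwidths $s_{ij}$ are of the same order as the estimation error, so $\hb$ cannot be replaced by $\bb^*$ in the weights. The proof shows instead that $Z$, as a process in $\sqrt n(\bb-\bb^*)$, is equicontinuous, and that its value at each point is asymptotically independent of $\hb$.

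\subsection{Power against miscalibration}

\begin{theorem}\label{thm:power}
If $d\ge2$, then, uniformly over $\cP$ and with $Z_+=\max(Z,0)$,
\[
\ECE(\hb)=O_p\bigl\{\rho_n(1+Z_+)^{1/2}\bigr\}.
\]
In particular, for all $\alpha,\delta\in(0,1)$ there is $C=C(\alpha,\delta,p,K)$ such that
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP}\ P\bigl\{Z\le\Phi^{-1}(1-\alpha),\ \ECE(\hb)\ge C\rho_n\bigr\}\le\delta .
\]
\end{theorem}

The rate $n^{-3/8}$ is the one that a prespecified predictor attains if its calibration curve is assumed to have smoothness $3/4$. It does not deteriorate with $d$.

Two lemmas explain the theorem. For a bounded function $h$ of $\bx$ and a vector $\bm b$ with $\bm b_w\ne\bm0$, let $g_{h,\bm b}$ be the density of the signed measure $I\mapsto\E[h(\bx)\one\{\bx^\top\bm b\in I\}]$, and put $\|h\|_{\bm b}^2=\int g_{h,\bm b}^2$. For the misfit $h_{\bb}(\bx)=\mu(\bx)-\expit(\bx^\top\bb)$,
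\begin{equation}\label{eq:ece}
\ECE(\bb)=\int|g_{h_{\bb},\bb}|\le(2K\|\bb\|)^{1/2}\,\|h_{\bb}\|_{\bb}.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $d\ge2$, $P\in\cP$ and $\bm b\sim N(\bb,\bm\Sigma/n)$ with $\bm\Sigma$ positive definite. Let $k(\bx,\bx')$ be the density of $(\bx-\bx')^\top\bm b$ at zero. For independent $\bx,\bx'$ and every bounded measurable $h$,
\[
\E\{k(\bx,\bx')h(\bx)h(\bx')\}=\E_{\bm b}\|h\|_{\bm b}^2 .
\]
\end{lemma}

So $S$ measures the miscalibration averaged over plausible fits, with no smoothing bias. The next lemma shows that the realized fit is unlikely to be much worse than this average. Its part (ii) is needed only for Theorem~\ref{thm:groups}.

\begin{lemma}\label{lem:density}
Let $d\ge1$. There are $\gamma,\nu_0,C>0$, depending only on $p$ and $K$, such that the following holds. For every $P\in\cP$ and every interval $J$ of length at most $2\nu_0$, there are a $\sigma$-field $\mathcal G$ and an event $\Omega\in\mathcal G$ with $P(\Omega^c)\le Ce^{-n/C}$ such that:
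(i) on $\Omega$, the conditional law of $\hb$ given $\mathcal G$ has a density bounded by $Cn^{p/2}$ on the ball $\|\bb-\bb^*\|<\gamma$;
(ii) for every $\bb$ in that ball, $\mathcal G$ determines the records $(\bx_i,y_i)$ with $\bx_i^\top\bb\in J$ and the number of records with $\bx_i^\top\bb$ below $J$.
\end{lemma}

Asymptotic normality of $\hb$ would not suffice. The function $\ECE(\bb)$ can be large on a very thin set of coefficients, and a density bound is what keeps $\hb$ off that set.

\subsection{One corrupted record}

\begin{proposition}\label{prop:influence}
Let $d\ge2$. Hold $\hb$ and $\bm M$ fixed and replace the first record by a non-random $(\tilde{\bx},\tilde y)$. Then $Z$ changes by $O_p(n^{-1/4}+|Z|n^{-1/2})$, uniformly over $\cP$ and over all $(\tilde{\bx},\tilde y)$, however large $\|\tilde{\bx}\|$ is.
\end{proposition}

An outlying record has large standard errors $s_{ij}$, so its weight is spread thinly. As in the corresponding bound of \citet{EKE} for $\HL$ and $\EF$, the effect of the record on the fit itself is not covered.

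\section{Limits for other tests}\label{sec:limits}

In this section $K$ exceeds a constant that depends only on $p$, so that $\cP$ contains the examples used in the proofs.

\subsection{Arbitrary tests}

\begin{theorem}\label{thm:lower}
Let $d\ge1$. For every $\delta>0$ there is $c>0$ such that every sequence of tests with asymptotic level at most $\alpha$ at each law in $\cP_0$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP}\ P\bigl\{\text{the test accepts},\ \ECE(\hb)\ge c\rho_n\bigr\}\ge1-\alpha-\delta .
\]
\end{theorem}

Theorems~\ref{thm:null}--\ref{thm:lower} identify \eqref{eq:rate} as the minimax rate. The lower bound holds even if the covariate law is known. For $d\ge3$ the hardest misfit oscillates along the linear predictor at frequency $\sqrt n$. For $d=2$, each of about $\log n$ higher frequency bands can hide an equal share of the error, which produces the logarithm. For $d=1$ there is no direction in $\bm w$ for the fit to randomize.

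\subsection{Tests with risk groups}

\begin{theorem}\label{thm:groups}
Let $d\ge2$. For every $\delta>0$ there is $\lambda$ such that, for all large $n$ and every non-random $G\le n$, some $P\in\cP$ satisfies
\[
P\Bigl\{|\HL-G|+|\EF-G|\le\lambda\sqrt G,\ \ \ECE(\hb)\ge\lambda^{-1}n^{-3(d-1)/(8d-4)}\Bigr\}\ge1-\delta .
\]
\end{theorem}

The groups here are formed on the fitted risks of the same data. On the displayed event both tests accept at every sufficiently small fixed level, when referred to $\chi^2_{G-2}$. The error is of order $n^{-1/4}$ for $d=2$ and $n^{-3/10}$ for $d=3$, and its exponent is below $3/8$ for every $d$. By Theorem~\ref{thm:power}, errors of this size make $Z$ grow like a power of $n$.

\section{Discussion}\label{sec:discussion}

Under (A1)--(A3) with at least two continuous covariates, the number of groups need not be chosen. The standard errors of the fit supply the resolution at which records should be compared, and the resulting test is rate-optimal against unrestricted miscalibration. Three practical points follow.
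\begin{itemize}
\item When no particular departure is suspected, $Z$ can be referred to the standard normal law.
\item When a specific smooth departure is suspected, such as an asymmetric link, a directed or ten-group test can detect it at the faster rate $n^{-1/2}$. Running that test beside $Z$, each at level $\alpha/2$, keeps the guarantee of Theorem~\ref{thm:power}.
\item With one continuous covariate, a passed test can guarantee a vanishing calibration error only under some further assumption on the true risk.
\end{itemize}

The results are asymptotic, with $p$ fixed and constants that we have not evaluated, and we report no simulations. They are not distribution-free, since (A2) excludes covariates recorded on a grid. The level is controlled under the logistic model, so a model that is wrong but well calibrated may be rejected.

\appendix
\section{Proofs}

Constants $c,C>0$ depend only on $p$, $K$ and the radius $A$ introduced below. Put $\varepsilon^*=y-\expit(\bx^\top\bb^*)$, $v^*=\expit'(\bx^\top\bb^*)$ and $\bm\Sigma^*=\{\E(v^*\bx\bx^\top)\}^{-1}$. The log likelihood is concave, its score at $\bb^*$ has mean zero, and its Hessian is a sum of bounded terms free of $y$. The usual expansion therefore holds uniformly over $\cP$: $\hb$ exists with probability tending to one, and
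\begin{equation}\label{eq:mle}
\hat{\bm t}:=\sqrt n(\hb-\bb^*)=\bm\Sigma^*n^{-1/2}\sum_i\bx_i\varepsilon_i^*+o_p(1),\qquad
\hat{\bm\Sigma}:=n\bm M^{-1}=\bm\Sigma^*+o_p(1).
\end{equation}
By (A1)--(A3), $\bx^\top\bb$ has a density bounded by $C$ whenever $\|\bb-\bb^*\|\le1/(2K)$.

\paragraph{Proof of Proposition~\ref{prop:avg}.}
Records $i$ and $j$ share a bin with probability $\E_{\bm b}\{1-|(\bx_i-\bx_j)^\top\bm b|/\nu\}_+$. Divided by $\nu$, this tends to the density of $(\bx_i-\bx_j)^\top\bm b$ at zero, which is $k_{ij}$. The likelihood ratio is $\prod_g\prod_{i\in g}(1+\tau\sigma_g\hat\varepsilon_i)$. Averaging over signs removes the odd powers of $\tau$ and the pairs from different bins. \qed

\paragraph{Proof of Lemma~\ref{lem:energy}.}
Let $s^2=(\bx-\bx')^\top\bm\Sigma(\bx-\bx')/n$. By the theorems of Plancherel and Tonelli,
\[
\E_{\bm b}\|h\|_{\bm b}^2=\frac1{2\pi}\int\E_{\bm b}\bigl|\E\,h(\bx)e^{\mathrm iu\bx^\top\bm b}\bigr|^2du
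=\frac1{2\pi}\int\E\bigl\{h(\bx)h(\bx')e^{\mathrm iu(\bx-\bx')^\top\bb-u^2s^2/2}\bigr\}du .
\]
By (A2) and $d\ge2$ we have $\E(1/s)<\infty$, so we may integrate over $u$ first. The integral of the exponential is $2\pi k(\bx,\bx')$. \qed

\paragraph{Proof of Lemma~\ref{lem:density}.}
We find records, away from $J$, whose scores add up to a vector with a bounded density.

\emph{Step 1: the score of one record.} For $\|\bb-\bb^*\|\le1/(2K)$, let $u$ be the coordinate of $\bm w$ along $\bb_w$, and let $\bm w^\perp$ hold the other $d-1$ orthonormal coordinates. Put $\eta=\bx^\top\bb$, $\varepsilon=y-\expit(\eta)$ and $q=p-d+1$. Up to a rotation, the score $\varepsilon\bx$ consists of $\varepsilon(1,\bm z,u)\in\mathbb R^q$ and $\varepsilon\bm w^\perp$, and $\varepsilon$ does not depend on $\bm w^\perp$. With $\varepsilon'=\partial_u\varepsilon\le-c$,
\[
\partial_u\{\varepsilon(1,\bm z,u)\}=\varepsilon'\bm\xi,\qquad \bm\xi=(1,\bm z,\tau),\qquad \tau=u+\varepsilon/\varepsilon' .
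\]
Explicitly, $\tau=u-(1+e^{-\eta})/\|\bb_w\|$ if $y=1$, and $\tau=u+(1+e^{\eta})/\|\bb_w\|$ if $y=0$. Hence $\bm\xi$ is bounded and Lipschitz in $(\bm w,\bb)$, and $\partial_u\tau\ge1$.

Take $\bb=\bb^*$. Summing over the two values of $y$ shows that $\tau$ has a bounded density given $\bm z$, so $\operatorname{var}(\tau\mid\bm z)\ge c$. With (A1), the eigenvalues of $\E(\bm\xi\bm\xi^\top)$ are at least $c$. For $q$ independent records, $\E\det(\bm\xi_1,\dots,\bm\xi_q)^2=q!\det\E(\bm\xi\bm\xi^\top)\ge c$. The determinant is bounded, so its modulus exceeds some $c_1>0$ with probability at least some $3c_2>0$.

\emph{Step 2: choice of cells.} Choose $\nu_0$ so small that, with probability at least $1-c_2$, none of the $q$ values $\bx^\top\bb^*$ lies within $\nu_0$ of $J$. Call a cell a set on which $(\bm z,y)$ is fixed and $\bm w$ lies in one cube of a grid of side $\gamma$. At most $C\gamma^{-d}$ cells have positive probability, so those with probability below $\gamma^{d+1}$ have total probability at most $C\gamma\le c_2/q$ for small $\gamma$.

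There are therefore $q$ points with determinant above $c_1$ in modulus, with $\bx^\top\bb^*$ farther than $\nu_0$ from $J$, and with cells $E_1,\dots,E_q$ of probability at least $\gamma^{d+1}$. If $\gamma$ was chosen small enough, two properties hold for all $\|\bb-\bb^*\|<\gamma$. On each $E_j$, $\bx^\top\bb$ stays on one fixed side of $J$. And any $q$ vectors taken from the convex hulls of $\bm\xi(E_1),\dots,\bm\xi(E_q)$ have determinant at least $c_1/2$ in modulus. In particular the cells are distinct.

\emph{Step 3: a block of $q$ records.} Take one record from each cell, independently. By the second property and the constant sign of $\varepsilon'$, integration along segments shows that the map $(u_1,\dots,u_q)\mapsto\sum_j\varepsilon_j(1,\bm z_j,u_j)$ is injective. Its Jacobian is at least $c$ in modulus. The map $\bm w_1^\perp\mapsto\sum_j\varepsilon_j\bm w_j^\perp$ is affine, with factor $|\varepsilon_1|\ge c$. Each $\bm w_j$ has density at most $K\gamma^{-d-1}$ on its cube. Changing variables in $(u_1,\dots,u_q,\bm w_1^\perp)$ and integrating out the rest shows that the total score of the block has a density on $\mathbb R^p$ bounded by $C$.

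\emph{Step 4: the estimate.} Let $\mathcal G$ record which of the cells $E_j$, if any, contains each record, together with the values of all records outside these cells. The first property gives (ii). Let $\Omega$ be the event that each $E_j$ contains at least $n\gamma^{d+1}/2$ records. Hoeffding's inequality bounds $P(\Omega^c)$.

On $\Omega$ and given $\mathcal G$, the total score $\bm U(\bb)$ is a sum of at least $cn$ independent block scores and an independent remainder. If independent vectors in $\mathbb R^p$ have densities bounded by $M_k$, the density of their sum is bounded by $(e^{-1}\sum_kM_k^{-2/p})^{-p/2}$ \citep{BC}. So $\bm U(\bb)$ has conditional density at most $Cn^{-p/2}$. Since $\bm U$ is $nK^2$-Lipschitz and vanishes at $\hb$, for small $\epsilon>0$,
\[
P(\|\hb-\bb\|\le\epsilon\mid\mathcal G)\le P(\|\bm U(\bb)\|\le nK^2\epsilon\mid\mathcal G)\le Cn^{p/2}\epsilon^p .
\]
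Covering a Borel set by small balls gives (i). \qed

\paragraph{The statistic as a process.}
Until the end of the proof of Proposition~\ref{prop:influence}, $d\ge2$. Let $\Theta$ be the set of $\vartheta=(\bm t,\bm\Sigma)$ with $\|\bm t\|\le A$ and $\bm\Sigma$ symmetric with eigenvalues in $[1/A,A]$. By \eqref{eq:mle}, $\hat\vartheta=(\hat{\bm t},\hat{\bm\Sigma})$ lies in $\Theta$ with probability arbitrarily close to one when $A$ is large. It suffices to argue for fixed $A$ on this event.

For $\vartheta\in\Theta$ put $\bb=\bb^*+\bm t/\sqrt n$, let $k_\vartheta$ be the kernel of Lemma~\ref{lem:energy}, and set
\[
H_\vartheta=k_\vartheta(\bx,\bx')\{y-\expit(\bx^\top\bb)\}\{y'-\expit(\bx'^\top\bb)\}.
\]
Let $U(\vartheta)$ be the average of $H_\vartheta$ over pairs of distinct records, and $\bar H(\vartheta)=\E H_\vartheta$. Then $S=n(n-1)U(\hat\vartheta)$.

With $r=\|\bx-\bx'\|$, $\bm\omega=(\bx-\bx')/r$, $\zeta=\sqrt n\,\bm\omega^\top\bb^*$ and $\varsigma^2=\bm\omega^\top\bm\Sigma\bm\omega$, we have $k_\vartheta=\sqrt n(r\varsigma)^{-1}\phi\{(\zeta+\bm\omega^\top\bm t)/\varsigma\}$. Hence $k_\vartheta$, $H_\vartheta$ and their $\vartheta$-derivatives up to any fixed order are bounded by $C\bar k$, where
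\[
\bar k=\sqrt n\,r^{-1}e^{-c\zeta^2}.
\]
Let $\chi=\one\{r>n^{-3/4}\}$ and $N=n^2\rho_n^4$. Thus $N=\sqrt n\log n$ for $d=2$ and $N=\sqrt n$ for $d\ge3$.

\begin{lemma}\label{lem:moments}
Let $\E'$ denote expectation over $\bx'$. Uniformly in $\bx\in\mathbb R^p$ and $\vartheta\in\Theta$,
\[
\E'\bar k\le C,\quad \E'\bar k(1-\chi)=o(\rho_n^2),\quad \E'\bar k^2\chi\le CN,\quad \E'\bar k^4\chi=o(n^2N^2),\quad \E\,k_\vartheta^2\chi\ge cN .
\]
\end{lemma}

\begin{proof}
Condition on $\bm z'$ and integrate over $\bm w'$ in the shell $R<r\le2R$. The Gaussian factor integrates to at most $CR/\sqrt n$ along $\bb_w^*$, and the other directions have volume at most $C\min(R,1)^{d-1}$. Hence
\[
\E'\bigl[\bar k^j\one\{R<r\le2R\}\bigr]\le Cn^{(j-1)/2}R^{1-j}\min(R,1)^{d-1},\qquad j=1,2,4 .
\]
Sum over dyadic $R$, noting that at most $C$ shells with $R\ge1$ meet the support of $\bx'$. This gives the first and third bounds. The second quantity is at most $Cn^{-3(d-1)/4}$. The fourth is at most $Cn^3$ for $d=2$ and $Cn^{9/4}$ for $d\ge3$.

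For the last bound let $R\le1$. Classify $\bx$ by the value of $\bm z$ and by boxes in $\bm w$ of side $R/(dK\sqrt n)$ along $\bb_w^*$ and $R/d$ in the other directions. There are at most $C\sqrt nR^{-d}$ classes. By the Cauchy--Schwarz inequality, $\bx$ and $\bx'$ share a class with probability at least $cR^d/\sqrt n$. By (A2), they share a class and have $r\le\epsilon R$ with probability at most $C\epsilon^{d-1}R^d/\sqrt n$. For a small fixed $\epsilon$, the event $\{\epsilon R<r\le R,\ |\zeta|\le1/\epsilon\}$ thus has probability at least $cR^d/\sqrt n$. On it, $k_\vartheta\ge c\sqrt n/R$. These events are disjoint for $R=1,\epsilon,\epsilon^2,\dots$, and each one with $\epsilon R\ge n^{-3/4}$ contributes $c\sqrt nR^{d-2}$.
\end{proof}

Let $D(\vartheta)$ be the degenerate second-order term in the Hoeffding decomposition of the $U$-statistic with kernel $H_\vartheta\chi$. Let $V(\vartheta)=2\sum_{i\ne j}(k_\vartheta^2\chi)(\bx_i,\bx_j)v_i^*v_j^*$.

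\begin{lemma}\label{lem:expand}
(a) $\sup_\Theta(|D|+\|\nabla D\|)=O_p(\rho_n^2)$ and, uniformly on $\Theta$,
\[
|U(\vartheta)-\bar H(\vartheta)-D(\vartheta)|\le\bar H(\vartheta)/2+o_p(\rho_n^2).
\]
(b) $V/(n^2N)$ has Lipschitz constant $O_p(1)$ and, with probability tending to one, lies in $[c,C]$ on all of $\Theta$. Moreover $\hat V=V(\hat\vartheta)\{1+o_p(1)\}$.
\end{lemma}

\begin{proof}
(a) Each derivative of $D$ is a degenerate $U$-statistic, with second moment at most $Cn^{-2}\E\bar k^2\chi\le C\rho_n^4$. On the convex body $\Theta$, Sobolev's inequality bounds $\sup(|D|+\|\nabla D\|)$ by the $L^2(\Theta)$ norms of finitely many derivatives. This proves the first claim. The degenerate term of the remaining kernel $H_\vartheta(1-\chi)$ has expected supremum at most $C\E\bar k(1-\chi)=o(\rho_n^2)$.

The linear term of $U$ is twice the centred sample mean of
\[
L_\vartheta=\{y-\expit(\bx^\top\bb)\}(\mathcal K_\vartheta h_{\bb})(\bx),
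\]
where $\mathcal K_\vartheta$ is the integral operator with kernel $k_\vartheta$ on $L^2$ of the covariate law. Its norm is at most $C$ by Schur's test and $\E'\bar k\le C$. It is positive semidefinite by Lemma~\ref{lem:energy}. Therefore
\[
\E L_\vartheta^2\le\|\mathcal K_\vartheta h_{\bb}\|^2\le C\langle h_{\bb},\mathcal K_\vartheta h_{\bb}\rangle=C\bar H(\vartheta).
\]
Also $|L_\vartheta|\le C$, and $L_\vartheta$ and $\bar H$ are $C$-Lipschitz in $\vartheta$. Apply Bernstein's inequality on a $1/n$-net of $\Theta$. With probability tending to one, the modulus of the linear term is everywhere at most
\[
C\{\bar H(\vartheta)\log n/n\}^{1/2}+C\log n/n\le\bar H(\vartheta)/2+C'\log n/n,
\]
and $\log n/n=o(\rho_n^2)$.

(b) By Lemma~\ref{lem:moments}, $\E V(\vartheta)$ is of exact order $n^2N$, and
\[
\operatorname{var}V(\vartheta)\le C(n^2\E\bar k^4\chi+n^3N^2)=o(n^4N^2).
\]
The gradient of $V$ is bounded by $C\sum_{i\neq j}\bar k^2\chi=O_p(n^2N)$. A finite net then gives the uniform bounds. The pairs with $\chi=0$ contribute to $\hat V$ at most $C\{\sum_{i\ne j}\bar k(1-\chi)\}^2=o_p(n^4\rho_n^4)=o_p(n^2N)$. Finally, $\max_i|\hat v_i/v_i^*-1|=o_p(1)$.
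\end{proof}

\paragraph{Proof of Theorem~\ref{thm:null}.}
Take any sequence of laws in $\cP_0$, and pass to a subsequence along which $\bm\Sigma^*$ converges. Under the null, $|h_{\bb}|\le C/\sqrt n$, so $\bar H\le C/n=o(\rho_n^2)$. The kernel $k_\vartheta\chi\varepsilon^*\varepsilon^{*\prime}$ is degenerate. Its difference from $H_\vartheta\chi$, and the derivatives of that difference, are bounded by $C\bar k\chi/\sqrt n$. The Sobolev argument above shows that its $U$-statistic differs from $D$ by $o_p(\rho_n^2)$, uniformly in value and in gradient. By Lemma~\ref{lem:expand}, $Z=Z(\hat\vartheta)+o_p(1)$, where
\[
Z(\vartheta)=\frac{\sum_{i\ne j}W_{ij}\xi_i\xi_j}{\sqrt2\,\|\bm W\|_F},\qquad
W_{ij}=(k_\vartheta\chi)(\bx_i,\bx_j)(v_i^*v_j^*)^{1/2},\quad W_{ii}=0,\quad \xi_i=\frac{\varepsilon_i^*}{(v_i^*)^{1/2}},
\]
and $Z(\cdot)$ has Lipschitz constant $O_p(1)$.

Fix $\vartheta$. The operator with kernel $\bar k\chi$ has norm at most $C$ and squared Hilbert--Schmidt norm at most $CN$, so its fourth power has trace at most $CN$. Sorting the terms of $\operatorname{tr}\bm W^4$ by the number of distinct indices gives
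\[
\E\operatorname{tr}\bm W^4\le C(n^2\E\bar k^4\chi+n^3N^2+n^4N)=o(n^4N^2).
\]
Since $2\|\bm W\|_F^2=V(\vartheta)$, it follows that $\|\bm W\|_{\mathrm{op}}/\|\bm W\|_F\to0$ in probability.

Given the covariates, the $\xi_i$ are independent, standardized and bounded. Consider any linear combination of $Z(\vartheta)$ and the leading term of $\hat{\bm t}$ in \eqref{eq:mle}. It is a multilinear polynomial of degree two in the $\xi_i$, with bounded variance. The sum of the squared coefficients that involve any one $\xi_i$ tends to zero, uniformly in $i$. For such polynomials, replacing the $\xi_i$ by standard normal variables changes the characteristic function by $o(1)$ \citep{MOO}.

After this replacement and a rotation, the polynomial is $\sum_k\{\lambda_k(\xi_k^2-1)+c_k\xi_k\}$ with $\max|\lambda_k|\to0$. Its characteristic function at one is
\[
\prod_k(1-2\mathrm i\lambda_k)^{-1/2}\exp\Bigl\{-\mathrm i\lambda_k-\frac{c_k^2}{2(1-2\mathrm i\lambda_k)}\Bigr\}
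=\exp\Bigl(-\sum_k\lambda_k^2-\frac12\sum_kc_k^2\Bigr)+o(1).
\]
So $Z(\vartheta)$ and $\hat{\bm t}$ converge jointly to independent normal limits, the first of them standard.

Now replace $\hat{\bm\Sigma}$ by its limit, and round $\hat{\bm t}$ to a finite grid of mesh $\epsilon$. This changes $Z(\hat\vartheta)$ by $O_p(\epsilon)+o_p(1)$. Summing over the grid points shows that the rounded statistic is asymptotically standard normal, conditionally on $\|\hat{\bm t}\|\le A$. Let $\epsilon\to0$ and then $A\to\infty$. \qed

\paragraph{Proof of Theorem~\ref{thm:power}.}
Let $B$ be the ball of radius $A/\sqrt n$ about $\bb^*$, put $h^*=h_{\bb^*}$, and define the non-random number
\[
\Lambda=|B|^{-1}\int_B\|h^*\|_{\bm b}^2\,d\bm b .
\]
For $\bb,\bm b\in B$ we have $\|h_{\bb}-h^*\|_{\bm b}\le C\sup|h_{\bb}-h^*|\le C/\sqrt n$.

By Lemma~\ref{lem:density}(i), with any $J$, the expectation of $\|h^*\|_{\hb}^2$ over the event $\Omega\cap\{\hb\in B\}$ is at most $C\Lambda$. Markov's inequality and \eqref{eq:ece} give
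\begin{equation}\label{eq:markov}
\ECE(\hb)^2=O_p(\Lambda+1/n).
\end{equation}

For $\vartheta\in\Theta$, the $N(\bb,\bm\Sigma/n)$ density is at least $c/|B|$ on $B$. Lemma~\ref{lem:energy} therefore gives $\bar H(\vartheta)\ge c\Lambda-C/n$. By Lemma~\ref{lem:expand}(a), $\bar H(\hat\vartheta)\le2U(\hat\vartheta)+O_p(\rho_n^2)$. By Lemma~\ref{lem:expand}(b), with probability tending to one,
\[
U(\hat\vartheta)=\frac{Z\hat V^{1/2}}{n(n-1)}\le C\rho_n^2Z_+ .
\]
Hence $\Lambda=O_p\{\rho_n^2(1+Z_+)\}$, and \eqref{eq:markov} completes the proof. \qed

\paragraph{Proof of Proposition~\ref{prop:influence}.}
Let $T=\sum_{j>1}\{\bar k(\bx_1,\bx_j)+\bar k(\tilde{\bx},\bx_j)\}$. By Lemma~\ref{lem:moments}, $T=O_p(n)$ uniformly in $\tilde{\bx}$. The replacement changes $S$ by at most $CT$ and $\hat V$ by at most $CT^2$. By Lemma~\ref{lem:expand}(b), $\hat V\ge cn^{5/2}$ with probability tending to one. \qed

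\paragraph{Random misfits.}
Now let $d\ge1$. Under $P_0$, let $\bm w$ be uniform on $[0,1]^d$, let $\bm z$ be independent and uniform on $\{0,1\}^{p-d-1}$, and let the risk be $\pi_0=\expit(w_1)$. Write $\bb_0$ for its coefficient vector, and let $B$ now be the ball of radius $A/\sqrt n$ about $\bb_0$.

Fix a power of two $\kappa\in[\sqrt n,2\sqrt n)$. For a power of two $\ell$, divide the set $\{\bm z=\bm0,\ 1/4\le w_1<3/4\}$ into $\kappa\ell^d/2$ boxes of level $\ell$, with side $1/(\kappa\ell)$ in $w_1$ and $1/\ell$ in the other coordinates. For a box $Q$, let $\psi_Q$ equal $1$ on its lower half in $w_1$, $-1$ on its upper half and zero elsewhere. These functions are orthogonal, within and across levels.

Choose a finite set of levels and amplitudes $a_\ell>0$ with $\sum_\ell a_\ell\le1/8$. Write $a_Q=a_\ell$ for a box of level $\ell$. Let $P_\sigma$ have the covariate law of $P_0$ and the risk
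\[
\mu_\sigma=\pi_0+\sum_Q\sigma_Qa_Q\psi_Q,\qquad\sigma_Q=\pm1 .
\]
Then $\|\E\{\bx(\mu_\sigma-\pi_0)\}\|\le C/\kappa$. Local strong concavity of the expected log likelihood gives $\|\bb^*-\bb_0\|\le C/\sqrt n$. Hence $P_\sigma\in\cP$ for large $n$, and $\hb-\bb_0=O_p(n^{-1/2})$. Let $\bar P$ be the joint law of independent uniform signs $\sigma$ and a sample of size $n$ from $P_\sigma$.

\begin{lemma}\label{lem:visible}
Let $\mathcal E=\sum_\ell a_\ell^2\ell^{1-d}$ and suppose $n\mathcal E\to\infty$. For every $\delta>0$ there is $c>0$ with $\limsup_n\bar P\{\ECE(\hb)<c\,\mathcal E^{1/2}\}\le\delta$.
\end{lemma}

\begin{proof}
Choose $A$ so that $\limsup\bar P(\hb\notin B)\le\delta$, and fix $\bb\in B$. Write $\bb_w=(b_1,\bm b_\perp)$ and $\bm s=(b_1,\kappa\bm b_\perp)$, so that $1/2\le s_1\le2$ and $\|\bm s\|\le C$ for large $n$. Rescaling a box of level $\ell$ to the unit cube gives
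\[
g_Q(t):=g_{\psi_Q,\bb}(t)=\Pr(\bm z=\bm0)\,\ell^{1-d}\,\Psi\{\kappa\ell(t-t_Q)\}.
\]
Here $t_Q$ is the value of $\bx^\top\bb$ at the lowest corner of $Q$, and $\Psi$ is the density of the image of the rescaled $\psi_Q$ under $\bm v\mapsto\bm s^\top\bm v$.

We have $|\Psi|\le2$, and $\Psi$ vanishes outside $[-C,C]$. Its Fourier transform has modulus
\[
\frac{4\sin^2(us_1/4)}{|us_1|}\prod_{k\ge2}\Bigl|\frac{\sin(us_k/2)}{us_k/2}\Bigr|\ge c|u|\qquad\text{for }|u|\le c,
\]
so $\int\Psi^2\ge c$. Along each of the $\ell^{d-1}$ rows of boxes the $t_Q$ are spaced by $b_1/(\kappa\ell)$. At most $C\ell^{d-1}$ boxes of level $\ell$ therefore have $g_Q(t)\ne0$ at a given $t$. It follows that $F=\sum_Qa_Q^2g_Q^2$ satisfies $F\le C\mathcal E$ and $\int F\ge c\mathcal E$.

Let $Y=\int|\sum_Q\sigma_Qa_Qg_Q|$. Khintchine's inequality gives $\E Y\ge c\int F^{1/2}\ge c\,\mathcal E^{1/2}$. Since $\int|g_Q|\le1/(\kappa\ell^d)$, the Efron--Stein inequality gives $\operatorname{var}Y\le C\sum_\ell a_\ell^2/(\kappa\ell^d)\le C\mathcal E/\kappa$. Under $P_\sigma$ we have $\ECE(\bb)\ge Y-C/\sqrt n$. So for each $\bb\in B$, the signs with $\ECE(\bb)<c\,\mathcal E^{1/2}$ have probability at most $C/\kappa$.

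Apply Lemma~\ref{lem:density}(i) to each $P_\sigma$ and average over $\sigma$. By Fubini's theorem,
\[
\bar P\{\hb\in B,\ \ECE(\hb)<c\,\mathcal E^{1/2}\}\le Cn^{p/2}|B|/\kappa+Ce^{-n/C}\to0 .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
The likelihood ratios of one record under $P_\sigma$ and $P_{\sigma'}$ have inner product $1+\sigma^\top\bm\Gamma\sigma'$ under $P_0$, where $\Gamma_{QQ'}=a_Qa_{Q'}\E[\psi_Q\psi_{Q'}/\{\pi_0(1-\pi_0)\}]$. Let $\mathcal L$ be the likelihood ratio of the sample under $\bar P$. Bound the moment generating function of $\sigma'$, and then that of $\sigma$, by the Gaussian one. If $n^2\|\bm\Gamma\|_F^2\le1/2$, this gives
\begin{equation}\label{eq:chi}
\E_0\mathcal L^2\le\E\exp(n\sigma^\top\bm\Gamma\sigma')\le\det(\bm I-n^2\bm\Gamma^2)^{-1/2}\le\exp(n^2\|\bm\Gamma\|_F^2).
\end{equation}
In the positive semidefinite order, $\bm\Gamma$ is at most $C$ times the unweighted Gram matrix of the $a_Q\psi_Q$, which is diagonal. Hence
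\[
n^2\|\bm\Gamma\|_F^2\le Cn^{3/2}\sum_\ell a_\ell^4\ell^{-d}.
\]
For a small $\epsilon>0$, choose the levels as follows.
\begin{itemize}
\item For $d=1$, take one level $\ell\ge n^2$ with $a_\ell=1/8$.
\item For $d=2$, take the $m=\lfloor\frac12\log_2n\rfloor$ levels $\ell=1,2,\dots,2^{m-1}$, with $a_\ell^2=\epsilon n^{-3/4}m^{-1/2}\ell$. Then $\sum_\ell a_\ell=O(n^{-1/8})$.
\item For $d\ge3$, take the level $\ell=1$ with $a_1^2=\epsilon n^{-3/4}$.
\end{itemize}
In each case, for large $n$, $n^2\|\bm\Gamma\|_F^2\le C\epsilon^2$ and $\mathcal E\ge c\epsilon\rho_n^2$. By \eqref{eq:chi} we can fix $\epsilon$ so that the laws of the sample under $\bar P$ and $P_0$ are within $\delta/2$ in total variation. The test then accepts under $\bar P$ with probability at least $1-\alpha-\delta/2-o(1)$. Apply Lemma~\ref{lem:visible} with $\delta/2$, and bound the average over $\sigma$ by the maximum. \qed

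\paragraph{Proof of Theorem~\ref{thm:groups}.}
Use one level, the smallest power of two $\ell$ with $\ell^{2d-1}\ge n^{3/2}$, and a small constant amplitude $a$. Then $\mathcal E^{1/2}$ is of order $n^{-3(d-1)/(8d-4)}$, and Lemma~\ref{lem:visible} gives the bound on $\ECE(\hb)$. It remains to show that $\HL-G$ and $\EF-G$ are $O_p(\sqrt G)$ under $\bar P$, uniformly in $G$. Some $\sigma$ then has the required property.

\emph{Step 1: one direction reveals little.} Fix $\bb\in B$ and consider only the pairs $(\eta_i,y_i)$, where $\eta_i=\bx_i^\top\bb$. Let $f$ be the density of $\eta$, and put $\mu_0(t)=P_0(y=1\mid\eta=t)$. For these reduced data, \eqref{eq:chi} holds with
\[
\Gamma_{QQ'}=a^2\int\frac{g_Qg_{Q'}}{f\mu_0(1-\mu_0)} .
\]
For large $n$, $f=1/b_1\ge1/2$ on the supports of the $g_Q$. Since $\sum_Q|g_Q|\le f$, we have $\sum_{Q,Q'}|\Gamma_{QQ'}|\le Ca^2$. Also $|\Gamma_{QQ'}|\le Ca^2\sup|g_Q|\int|g_{Q'}|\le Ca^2/(\kappa\ell^{2d-1})$. These two constants do not depend on $A$. Hence $n^2\|\bm\Gamma\|_F^2\le Ca^4\le1/2$ for a suitable fixed $a$. By the Cauchy--Schwarz inequality, every event $E$ determined by the reduced data satisfies
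\begin{equation}\label{eq:contig}
\bar P(E)\le2P_0(E)^{1/2}.
\end{equation}

\emph{Step 2: the statistics at fixed $\bb$ under $P_0$.} Form the groups and the fitted risks from $\bb$. Given the $\eta_i$, the responses are independent, with means $\expit(\eta_i)+O(n^{-1/2})$ bounded away from zero and one. Let $\varrho_g$ be the range of the fitted risks in group $g$, so that $\sum_g\varrho_g\le1$. Then $o_g-e_g$ has conditional mean $O(n_g/\sqrt n)$ and conditional variance $V_g\{1+O(n^{-1/2}+\varrho_g^2)\}$.

The contribution of group $g$ to $\HL-G$ or to $\EF-G$ therefore has conditional mean $O(n^{-1/2}+\varrho_g^2+n_g/n)$ and conditional variance $O(1)$. The contributions are conditionally independent, and $G/\sqrt n\le\sqrt G$. So their sum over any set of groups determined by the $\eta_i$ has second moment at most $CG$.

\emph{Step 3: passing to $\hb$.} Cover $[-1,2]$ by disjoint intervals $[t,t+\nu_0)$, and for each put $J=[t,t+2\nu_0)$. Let $F_J(\bb)$ be the total contribution of the groups that lie within $J$ and whose smallest $\eta_i$ is in $[t,t+\nu_0)$. By Step~2 and \eqref{eq:contig}, $\bar P\{|F_J(\bb)|>\lambda\sqrt G\}\le C/\lambda$ for each $\bb\in B$.

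Under each $P_\sigma$, the whole function $F_J(\cdot)$ on $B$ is determined by the $\sigma$-field $\mathcal G$ of Lemma~\ref{lem:density}. The exception is the Lebesgue-null set of $\bb$ that produce a tie in $J$, and on $\Omega$ the estimate avoids that set almost surely. Conditioning on $\mathcal G$ and then averaging over $\sigma$ gives
\[
\bar P\{\hb\in B,\ |F_J(\hb)|>\lambda\sqrt G\}\le Cn^{p/2}\int_B\bar P\{|F_J(\bb)|>\lambda\sqrt G\}\,d\bb+o(1)\le C/\lambda+o(1).
\]
Since $\hat\eta_i=w_{i1}+o_p(1)$ uniformly in $i$, the $\hat\eta_i$ of every group span at most $1/G+o_p(1)$. If $G\ge2/\nu_0$, then with probability tending to one the statistic minus $G$ equals $\sum_JF_J(\hb)$, which is $O_p(\sqrt G)$.

\emph{Step 4: few groups.} If $G<2/\nu_0$, then $V_g\ge cn$. With probability tending to one there are no ties, by Step~3, so each group consists of the records in a slab between two parallel hyperplanes. Slabs form a Vapnik--Chervonenkis class, so the sums of $y_i-\pi_0(\bx_i)$ over slabs are uniformly within $O_p(\sqrt n)$ of their means. A slab meets each line parallel to the $w_1$-axis in an interval, over which $\mu_\sigma-\pi_0$ integrates to $O(1/\kappa)$. The means are thus $O(\sqrt n)$. As $\sum_i|\hat\pi_i-\pi_0(\bx_i)|=O_p(\sqrt n)$, we obtain $o_g-e_g=O_p(\sqrt n)$, and both statistics are $O_p(1)$. \qed

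\end{document}
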